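# Gaussian Mixture Model with Rare Events and a Non-Gaussian Major Class: An Exact Labeling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhou and Wang (2024) fit a Gaussian Mixture Model (GMM) to rare events data by a Mixed EM (MEM) algorithm, which combines $m$ labeled and $N$ unlabeled observations. We ask how many labels are needed when the major class is not exactly Gaussian. Let $\Lambda$ be the supremum of the ratio of the major class density to the Gaussian density with the same mean and covariance, and let $m/N\to\kappa$. We prove a phase transition at $\kappa=\Lambda-1$. Above it, the fitted minor component converges to an explicit and generically biased limit, and MEM has asymptotic linear rate at most $\Lambda/(1+\kappa)$. Below it, the fitted event probability stays bounded away from zero, although the true probability $\alpha$ vanishes. For heavy-tailed major classes no fixed $\kappa$ suffices, and we find the critical exponent of $N/m$. With polynomial or exponential tails, the critical number of *unlabeled observations* is $m\alpha^{1+o(1)}$, roughly the number of *labeled events*.

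**Keywords:** Rare Events Data, Gaussian Mixture Model, EM Algorithm, Partially Labeled Data, Model Misspecification

## 1. Introduction

Rare events data consist of a feature vector $X\in\mathbb R^p$ and a binary response $Y$ for which $\alpha=P(Y=1)$ is very small. Following Wang (2020), we let $\alpha$ tend to zero as the sample grows. We call $Y=1$ the minor class and $Y=0$ the major class. Fraudulent transactions and pixels showing a lesion are typical minor classes. In such problems features are cheap and labels are expensive, which makes a mixture model attractive.

The EM algorithm for a GMM is slow when one class is rare (Naim and Gildea, 2012). Li, Zhou and Wang (2024) explained this through the Jacobian of the EM map, which they call the contraction operator. They showed that a labeled subsample of relative size $\kappa$ damps this operator by the factor $1/(1+\kappa)$. Their analysis takes both classes to be exactly Gaussian.

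That assumption is most demanding for the major class. It contains everything that is not an event, and it outnumbers the minor class by a factor $1/\alpha$. The likelihood may therefore gain more by spending the second component on a small non-Gaussian feature of the major class than by fitting the events. The labels resist this. We ask how many of them are needed.

It is known that unlabeled data can bias a misspecified generative classifier (Cozman, Cohen and Cirelo, 2003; Yang and Priebe, 2011). Sinha and Belkin (2007) compared the values of labeled and unlabeled examples under an imperfect mixture model. Fox-Roberts and Rosten (2014) bounded the bias, and Corduneanu and Jaakkola (2002) observed that EM solutions can jump as the weight of the unlabeled data increases. To our knowledge, these works keep the class probabilities fixed, and none determines a critical labeling ratio from the data distribution.

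Our analysis borrows three ideas. The breakdown argument tests the addition of a small component, as in the gradient criterion of Lindsay (1983). The passage to a concave limit problem is in the spirit of Owen's (2007) work on imbalanced logistic regression. The uniqueness proof uses the multinomial–Poisson transformation (Baker, 1994). The new ingredient is an inequality which shows that the local criterion is also globally exact, although the likelihood is not concave.

We make three contributions. First, we show that $\kappa=\Lambda-1$ is the exact threshold for the unrestricted maximum likelihood estimator (MLE), and we identify its limit above the threshold. Second, we find the exact convergence rate of MEM there. We also show that an additional $O(\log\Lambda)$ in $\kappa$ gives convergence from every initial value when $\Lambda$ is large. Third, we find the critical size of the unlabeled sample for heavy-tailed major classes.

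Section 2 gives the setting, Section 3 the results, and Section 4 some examples. Section 5 concludes. The proofs are in the Appendix.

## 2. Semi-Supervised Learning with a Non-Gaussian Major Class

### 2.1 Problem Setup

Let $P(Y=1)=\alpha$. Given $Y=1$, let $X$ have the Gaussian density $\phi_*=\phi_{\mu_*,\Sigma_*}$. Given $Y=0$, let $X$ have density $h$. We observe independent unlabeled points $X_1,\dots,X_N$ and labeled pairs $(X_i^*,Y_i^*)$, $1\le i\le m$, from this model. The dimension and both densities are fixed, and we assume the following.

**(C1)** The density $h$ is bounded and has finite fourth moments, mean $0$ and covariance $I$.

**(C2)** As $m\to\infty$, we have $N=O(m)$, $\alpha\to0$ and $m\alpha/\log^2m\to\infty$.

The standardization in (C1) costs nothing, because the estimators below are affine equivariant. Condition (C2) strengthens the usual rare events assumption by a logarithmic factor. With $\phi$ the standard normal density, define
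$$r=h/\phi,\qquad \Lambda=\operatorname{ess\,sup} r\in[1,\infty].$$
Thus $\Lambda=1$ exactly when the major class is Gaussian.

The fitted GMM has parameter $\theta=(w,\mu_0,\Sigma_0,\mu_1,\Sigma_1)$, with $0<w<1$ and positive definite covariances. Write $\phi_k=\phi_{\mu_k,\Sigma_k}$, $u=(1-w)\phi_0$ and $v=w\phi_1$. The log-likelihood is
$$\mathcal L(\theta)=\sum_{i=1}^N\log (u+v)(X_i)+\sum_{i=1}^m\big\{Y_i^*\log v(X_i^*)+(1-Y_i^*)\log u(X_i^*)\big\}.$$
Let $\hat\theta$ be any global maximizer. Let $\tilde\theta$ be the supervised MLE, computed from the labeled data alone.

Call $g=a\phi_{\mu,\Sigma}$ with $a>0$ a *Gaussian intensity*. With $z=(1,x^\top)^\top$, the map $g\mapsto M(g)=\int g\,zz^\top$ is a smooth bijection onto the positive definite matrices of order $p+1$. We describe the fitted minor class by
$$g_\theta=v/\alpha,\qquad M_\theta=M(g_\theta),\qquad M_*=M(\phi_*).$$
An estimator is *consistent* if $M_\theta\to_pM_*$, that is, if $w/\alpha\to_p1$ and $(\mu_1,\Sigma_1)\to_p(\mu_*,\Sigma_*)$. It *breaks down* if
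$$\operatorname{tr}M_\theta=(w/\alpha)(1+|\mu_1|^2+\operatorname{tr}\Sigma_1)\to_p\infty .$$
The supervised estimator is consistent for every $h$.

### 2.2 The MEM Algorithm

Let $\pi=v/(u+v)$ be the fitted posterior probability. One MEM step is
$$
\begin{aligned}
(N+m)M(v^+)&=\sum_{i\le N}\pi(X_i)Z_iZ_i^\top+\sum_{i\le m}Y_i^*Z_i^*Z_i^{*\top},\\
(N+m)M(u^+)&=\sum_{i\le N}\{1-\pi(X_i)\}Z_iZ_i^\top+\sum_{i\le m}(1-Y_i^*)Z_i^*Z_i^{*\top},
\end{aligned}\tag{1}
$$
where $Z_i=(1,X_i^\top)^\top$, and $Z_i^*$ is defined likewise. This is the exact EM step, with which Li, Zhou and Wang (2024) identify MEM. Their displayed formula centers the covariance update at the previous mean, which changes neither the fixed points nor the Jacobian at a fixed point. The fixed points of (1) are the stationary points of $\mathcal L$.

The source of the threshold can be seen by setting $\alpha=0$. Define
$$\psi=\log(1+v/u)\ge0,\qquad D=-\log(1-w)+\mathrm{KL}(\phi\,\|\,\phi_0).$$
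Since $\log u$ is quadratic, it has the same mean under $h$ and under $\phi$. Relative to the single Gaussian fit $\phi$, the expected log-likelihood per unlabeled point is therefore
$$\int h\psi-(1+\kappa)D .$$
For every $\theta$,
$$\int\phi\psi=D-\mathrm{KL}(\phi\,\|\,u+v)\le D,\qquad\text{and hence}\qquad \int h\psi\le\Lambda D. \tag{2}$$
So no configuration of the two components improves on $\phi$ when $\Lambda<1+\kappa$. When $\Lambda>1+\kappa$, a small and narrow component placed where $r>1+\kappa$ does improve on it.

## 3. The Labeling Threshold

### 3.1 Convergence Analysis above the Threshold

Throughout, a *quadratic* is a polynomial in $x$ of degree at most two. The first theorem is proved in Appendix A.2.

**Theorem 1.** *Assume (C1), (C2) and $m/N\to\kappa$ with $\Lambda-1<\kappa<\infty$. Exactly one Gaussian intensity $g^\circ$ solves*
$$\int(1+\kappa-r)\,g^\circ zz^\top=\kappa M_*, \tag{3}$$
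*and the following statements hold.*

*(a) We have $M_{\hat\theta}\to_pM(g^\circ)$ and $(\hat\mu_0,\hat\Sigma_0)\to_p(0,I)$. Moreover,*
$$\frac{\kappa}{1+\kappa}M_*\preceq M(g^\circ)\preceq\frac{\kappa}{1+\kappa-\Lambda}M_* .$$

*(b) If $h=\phi$, then $g^\circ=\phi_*$. Otherwise, for every $\Sigma_*$, we have $g^\circ\ne\phi_*$ for almost every $\mu_*$.*

*(c) With probability tending to one, $\hat\theta$ is unique and MEM started at $\tilde\theta$ converges to it. The spectral radius of the contraction operator at $\hat\theta$ converges in probability to*
$$\frac1{1+\kappa}\max_{T\ne0}\frac{\int r g^\circ T^2}{\int g^\circ T^2}\le\frac{\Lambda}{1+\kappa},$$
*where $T$ ranges over quadratics.*

*(d) There is a constant $C_p$, depending only on $p$, with the following property. If $1+\kappa\ge\Lambda+C_p\log(2+\kappa)$, then with probability tending to one, $\hat\theta$ is the only stationary point and MEM converges to it from every initial value.*

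Several findings follow from Theorem 1. First, for a Gaussian major class the limiting rate is exactly $1/(1+\kappa)$ for every $\kappa>0$. Li, Zhou and Wang (2024) reported from a numerical analysis that a large $\kappa$ might be needed for contraction. Part (c) shows that it is not needed under their model.

Second, equation (3) is the likelihood equation of a Poisson sample thinned in proportion to $1+\kappa-r(x)$. MEM thus treats the non-Gaussian shape of the major class as a selection effect on the events, and corrects for a selection that never occurred.

Third, the resulting bias does not vanish as the sample grows. By part (a), it is $O(1/\kappa)$ for large $\kappa$.

### 3.2 Breakdown below the Threshold

The next theorem is proved in Appendix A.3.

**Theorem 2.** *Assume (C1), (C2) and $m/N\to\kappa$ with $0<\kappa<\Lambda-1\le\infty$.*

*(a) For every $\phi_*$, there is $c>0$ such that $P(\hat w\ge c)\to1$.*

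*(b) Suppose also that $\Lambda<\infty$, and let $\theta^{(t)}$ be the MEM iterates started at $\tilde\theta$. For a nonempty open set of $(\mu_*,\Sigma_*)$,*
$$\liminf_{t\to\infty}\operatorname{tr}M_{\theta^{(t)}}\to_p\infty .$$
*This also holds whenever $\int r\phi_*\ge1+2\kappa$.*

By part (a), the MLE overestimates $\alpha$ by a factor of order $1/\alpha$. Almost all the mass assigned to its minor component then comes from the major class. By part (b), starting at a consistent estimator does not prevent breakdown.

In terms of the labeled share, Theorems 1 and 2 put the transition at
$$\frac{m}{m+N}=1-\frac1\Lambda .$$
This value does not involve the minor class. Separating the two classes further does not lower it.

### 3.3 Heavy-Tailed Major Classes

If $\Lambda=\infty$, the MLE breaks down for every fixed $\kappa$. To see how small $N/m$ must then be, we describe the tail of $h$.

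**(C3)** There are $\lambda\in[0,1)$ and a unit vector $e$ such that, as $|x|\to\infty$ and $R\to\infty$,
$$\log h(x)\le-\tfrac12\lambda|x|^2+o(|x|^2),\qquad \log\int_{|x-Re|\le1}h\ \ge-\tfrac12\lambda R^2-o(R^2).$$

The following theorem is proved in Appendix A.4.

**Theorem 3.** *Assume (C1)–(C3).*

*(a) If $N/m\le\alpha^\beta$ for some $\beta>1-\lambda$, then $\hat\theta$ is consistent.*

*(b) If $N/m\ge\alpha^\beta$ for some $\beta<1-\lambda$, then $\hat\theta$ breaks down.*

The critical unlabeled sample size is therefore $m\alpha^{1-\lambda+o(1)}$. A vanishing share of unlabeled data can destroy an estimate that is consistent without them.

## 4. Examples

**A uniform major class.** Let $h$ be uniform on $[-\sqrt3,\sqrt3]^p$. The ratio $r$ is largest at the corners, so $\Lambda=(\sqrt{\pi/6}\,e^{3/2})^p$. This formula gives the following thresholds.

| $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
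| $\Lambda$ | 3.24 | 10.5 | 34.1 | 110.6 |
| Critical labeled share | 69.2% | 90.5% | 97.1% | 99.1% |

In general $\Lambda$ is multiplicative over independent coordinates. For identically distributed non-Gaussian coordinates, the tolerable unlabeled share thus decays at least exponentially in $p$.

**A contaminated major class.** Let $h$ be the standardized version of $(1-\epsilon)N(0,1)+\epsilon N(0,4)$, with $\epsilon\in(0,1)$ fixed but arbitrarily small. Then (C3) holds with $\lambda=(1+3\epsilon)/4$. The critical ratio is $N/m=\alpha^{3(1-\epsilon)/4+o(1)}$.

**A Laplace or Student major class.** For a Laplace density, or a Student density with more than four degrees of freedom, (C3) holds with $\lambda=0$. The critical size is $N=m\alpha^{1+o(1)}$.

## 5. Concluding Remarks

With rare events, labels do more than accelerate EM. They also keep the minor component from being diverted to the shape of the major class. For a Gaussian major class any positive labeled share suffices. In general the share must exceed $1-1/\Lambda$, and even then the estimate is typically biased.

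Three questions remain. We have not treated the boundary case $\kappa=\Lambda-1$. We do not know whether the logarithmic margin in Theorem 1(d) is necessary. Finally, all results are for fixed $p$, and the first example suggests that a growing dimension will behave quite differently.

## Appendix

### A.1 Preliminary Lemmas

Constants $C,c$ do not depend on $m$, $N$ or $\theta$, and all $o_p$ and $O_p$ terms are uniform in $\theta$. We write "whp" for "with probability tending to one". Put
$$\nu=N/m,\quad \omega(x)=1+|x|^2,\quad a=w/\alpha,\quad H=\mathrm{KL}(\phi_*\|\phi_1),\quad \Psi=\sum_{i\le N}\psi(X_i),$$
$$W=1+D+\log(2+H),\qquad V=1+D/\alpha+|\log a|+H .$$
Note that $a\le D/\alpha$. Let $S_1$ be the set of labeled positive points and $S_0$ the set of all other points, labeled or not. Define the normalized log-likelihood
$$\ell(\theta)=\frac1{m\alpha}\Big\{\mathcal L(\theta)-\sum_{S_0}\log\phi-\sum_{S_1}\log(\alpha\phi_*)\Big\}.$$

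**Lemma 1.** *We have $\log(1+v)\le C\log(2+H)$, and*
$$\psi\le C(1+D)\pi\omega+\pi\log(1+v)\le CW\pi\omega, \tag{A.1}$$
$$\ell(\theta)=\frac{\Psi}{m\alpha}-(1+\nu)\frac D\alpha+\log a-H+o_p(1)V. \tag{A.2}$$

*Proof.* Let $s_j$ be the eigenvalues of $\Sigma_0^{-1}$. Then
$$2\,\mathrm{KL}(\phi\|\phi_0)=\sum_j(s_j-1-\log s_j)+\mu_0^\top\Sigma_0^{-1}\mu_0 .$$
Hence $\|\Sigma_0^{-1}-I\|+|\Sigma_0^{-1}\mu_0|\le C(\sqrt D+D)$. Also,
$$\log(u/\phi)=-D+\mu_0^\top\Sigma_0^{-1}x-\tfrac12\operatorname{tr}\{(\Sigma_0^{-1}-I)(xx^\top-I)\}. \tag{A.3}$$
It follows that $|\log u|\le C(1+D)\omega$.

After an affine change of variables, the same calculation applies to $\log\{v/(\alpha\phi_*)\}$, with constant term $\log a-H$ and other coefficients $O(\sqrt H+H)$. In particular $\|\Sigma_1^{-1}\|\le C(1+H)$, which bounds $\log(1+v)$.

Now $\psi\le\log(1+1/u)+\log(1+v)$. Also $\psi\le\pi(1+\psi)$, which is the inequality $\log(1+y)\le y$ for $y=v/u$. Together these give (A.1).

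For (A.2), write
$$m\alpha\,\ell=\Psi+\sum_{S_0}\log(u/\phi)+\sum_{S_1}\log\{v/(\alpha\phi_*)\}.$$
We have $|S_0|/m=1+\nu+o_p(1)$ and $|S_1|/(m\alpha)\to_p1$. The averages of $x$ and $xx^\top-I$ over $S_0$ are $O_p(\alpha+m^{-1/2})=o_p(\sqrt\alpha)$. The first two sample moments over $S_1$ converge to those of $\phi_*$. Insert these facts in (A.3) and its analogue, and use $\sqrt{D/\alpha}\le1+D/\alpha$. ∎

The next lemma is the sample version of (2). Put $\mathcal E(K)=\int(h-K\phi)_+\,\omega$.

**Lemma 2.** *Fix $\eta>0$, and let $K>0$ be deterministic with $K=O(m)$. Then*
$$\Psi\le(1+\eta)KND+O_p\big(\log^2m+N\alpha+N\mathcal E(K)\big)\,W, \tag{A.4}$$
$$\sum_{i\le N}(\pi\omega)(X_i)\le(1+\eta)KN\int\phi\pi\omega+O_p\big(\log^2m+N\alpha+N\mathcal E(K)\big). \tag{A.5}$$
*Moreover, whp, for all $\theta$,*
$$\sum_{i\le N}\log\{1+v(X_i)\}\le CNw+C\log m\,\log(2+H). \tag{A.6}$$

*Proof.* We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets of finite VC dimension and an i.i.d. sample of size $N$, with probability at least $1-\delta$, every set $A$ in the class satisfies
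$$P_N(A)-P(A)\le C\{P_N(A)\log(2N/\delta)/N\}^{1/2}.$$
With $\delta=1/m$, this implies
$$NP_N(A)\le(1+\eta)NP(A)+C_\eta\log m. \tag{A.7}$$
Intersections of two sets $\{T>0\}$, with $T$ quadratic, form such a class. The strict superlevel sets of $\psi$, $\pi$, $v$ and $\omega$ all have the form $\{T>0\}$.

Take independent uniform variables $U_i$ on $(0,1)$. Call $X_i$ *regular* if its latent label is $0$ and $U_i\le K/r(X_i)$. Regular points have sub-density at most $K\phi$.

The sum of $\omega(X_i)$ over the irregular points has mean at most $CN\{\alpha+\mathcal E(K)\}$. By (A.1) and Markov's inequality, these points contribute only to the error terms of (A.4) and (A.5).

Since $NK=O(m^2)$, whp every regular point has $\omega\le C\log m$, and hence $\psi\le CW\log m$. Apply (A.7) to the events $\{\text{regular},\ \psi>s\}$ and integrate over $0<s<CW\log m$. The regular points then contribute at most
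$$(1+\eta)KN\int\phi\psi+CW\log^2m .$$
By (2), this proves (A.4).

For (A.5), use the events $\{\text{regular},\ \pi>s,\ \omega>s'\}$ and integrate over $0<s<1$ and $0<s'<C\log m$.

For (A.6), use the events $\{\log(1+v)>s\}$ and integrate over $0<s<C\log(2+H)$. Here $E\log\{1+v(X_i)\}\le Cw$, because $X_i$ has a uniformly bounded density. ∎

A *local set* consists of all pairs of Gaussian intensities $(u,v)$ such that the coefficients of $\log(u/\phi)$ are at most $B\sqrt\alpha$ in absolute value and $v/\alpha$ lies in a given compact set. Here $B$ is fixed, and the total mass of $u+v$ is not constrained.

Every local set lies in a local set that is convex in the coefficients of $(\log u,\log v)$. By (A.3), each set $\{\theta:V\le B\}$ lies in a local set.

**Lemma 3.** *Let $\Lambda<\infty$ and $m/N\to\kappa\in(0,\infty)$. Let $F$ be one of $\psi$, $\pi$ and $\pi(1-\pi)$, and let $T$ be any fixed polynomial. Uniformly on a local set, with $g=v/\alpha$,*
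$$\frac1{N\alpha}\sum_{i\le N}(FT)(X_i)=\int rgT+o_p(1).$$
*Consequently, uniformly on $\{V\le B\}$,*
$$\kappa\ell(\theta)=Q(g_\theta)-(1+\kappa)\frac{\mathrm{KL}(\phi\|\phi_0)}{\alpha}+o_p(1), \tag{A.8}$$
*where $Q(g)=\kappa\int\phi_*\log(g/\phi_*)-\int(1+\kappa-r)g$.*

*Proof.* On a ball $|x|\le R$, we have $F/\alpha-g/\phi\to0$ uniformly. The functions $gT/\phi$ on this ball form a compact family in the supremum norm, and the law of $X_i$ tends to $h$ in total variation. The uniform law of large numbers therefore gives the claim for the part of the sum inside the ball.

Outside the ball we use envelopes. For small $\alpha$, we have $F/\alpha\le g/u\le Ce^{-c|x|^2}/\phi$. The major class points thus contribute at most a variable with mean $C\Lambda\int_{|x|>R}e^{-c|x|^2}|T|$. Since $F\le\psi\le C\omega$, the minor class points contribute at most a variable with mean $C\int_{|x|>R}\phi_*\omega|T|$. Both means, and the tail of $\int rg|T|$, vanish uniformly as $R\to\infty$. This proves the first claim.

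Taking $F=\psi$ and $T=1$, and inserting the result in (A.2), gives (A.8). ∎

**Lemma 4.** *(i) Whp, the superlevel sets of $\mathcal L$ are compact, so $\hat\theta$ exists. Every MEM sequence then stays in a compact set, and all its limit points are stationary.*

*(ii) For every $B$ there is $B'$ such that, whp, every stationary point with $\operatorname{tr}M_\theta\le B$ has $\ell(\theta)\le B'$.*

*Proof.* (i) Whp the labeled class sizes $m_0,m_1$ are at least $p+1$, and the supervised fits $\tilde\phi_0,\tilde\phi_1$ are nondegenerate. Up to a constant, the labeled part of $\mathcal L$ equals
$$m_1\log w+m_0\log(1-w)-\sum_km_k\,\mathrm{KL}(\tilde\phi_k\|\phi_k).$$
The unlabeled part is at most $N\log\max_k\sup\phi_k$. As in Lemma 1, this grows only logarithmically in the two divergences. Compactness follows.

The map (1) is continuous and strictly increases $\mathcal L$ except at its fixed points. Its limit points are therefore fixed points, as in Wu (1983).

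(ii) At a fixed point, the trace of (1) gives $\sum_i(\pi\omega)(X_i)\le(N+m)\alpha B$. By (A.1), $\Psi\le CBm\alpha W$. Since $a\le B$, equation (A.2) gives, whp,
$$\ell\le C+CBW-\frac D{2\alpha}-\frac H2 .$$
For small $\alpha$, the right side is bounded above uniformly in $D$ and $H$. ∎

### A.2 Proof of Theorem 1

**Step 1: the limit problem.** Parametrize $g$ by the coefficients of $\log g$, which range over an open convex set. The first derivative of $Q$ in the direction $T$ is $\kappa\int\phi_*T-\int(1+\kappa-r)gT$. The second is $-\int(1+\kappa-r)gT^2<0$. Moreover, for $g=a\phi_1$,
$$Q(g)\le\kappa(\log a-H)-(1+\kappa-\Lambda)a .$$
So $Q$ is strictly concave with compact superlevel sets. Its unique critical point is its maximizer, and this is the solution $g^\circ$ of (3). The matrix bounds in (a) follow from (3) and $0\le r\le\Lambda$.

If $h=\phi$, then $\phi_*$ solves (3). In general, $g^\circ=\phi_*$ forces $\int(r-1)\phi_{\mu_*,\Sigma_*}=0$. This integral is real analytic in $\mu_*$. If $h\ne\phi$, it is not identically zero, because Gaussian convolution is injective on bounded functions. Its zero set is therefore null, which proves (b).

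**Step 2: localization.** Use (A.4) with $K=\Lambda$, so that $\mathcal E(K)=0$, and choose $\eta$ with $(1+\eta)\Lambda<1+\kappa$. By (A.2) and (C2), for large $m$,
$$\ell\le-cD/\alpha+\log a-H+O_p(1)W+o_p(1)V .$$
Now $a\le D/\alpha$, and $W$ involves only $D$ and $\log(2+H)$. Hence, whp,
$$\ell\le O_p(1)-c'V$$
for some $c'>0$.

The supervised estimator has $a\to_p1$, $H\to_p0$ and $D/\alpha\to_p1$. Since $\Psi\ge0$, it satisfies $\ell(\tilde\theta)\ge-(1+\nu)+o_p(1)$. Given $\varepsilon>0$, we can therefore choose $B$ such that, with probability at least $1-\varepsilon$ for large $m$,
$$\{\theta:\ell(\theta)\ge\ell(\tilde\theta)\}\subset\{V\le B\}. \tag{A.9}$$

Compare $\hat\theta$ in (A.8) with the parameter that has $\phi_0=\phi$ and $g_\theta=g^\circ$. This gives $Q(g_{\hat\theta})\to_pQ(g^\circ)$ and $\mathrm{KL}(\phi\|\hat\phi_0)=o_p(\alpha)$. Part (a) follows.

**Step 3: uniqueness and rate.** Drop the mass constraint and consider $\mathcal L-(N+m)\int(u+v)$ as a function of the coefficients of $(\log u,\log v)$. Its critical points are exactly the fixed points of (1). Its second derivative in the direction $(T_0,T_1/\sqrt\alpha)$, divided by $N$, is $\mathcal A-\mathcal B$, where
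$$
\begin{aligned}
\mathcal A&=\frac1N\sum_{i\le N}\big\{\pi(1-\pi)(T_1/\sqrt\alpha-T_0)^2\big\}(X_i)=\int rgT_1^2+o_p(1),\\
\mathcal B&=\frac{N+m}N\int(uT_0^2+gT_1^2)=(1+\kappa)\int(\phi T_0^2+gT_1^2)+o(1).
\end{aligned}
$$
By Lemma 3, these expansions are uniform on a local set and over quadratics $T_0,T_1$ with bounded coefficients.

Since $r\le\Lambda<1+\kappa$, whp the function is strictly concave on any given convex local set. Such a set therefore contains at most one stationary point. By (A.9), monotonicity of MEM and Lemma 4(i), the maximizer $\hat\theta$ is unique and is the only limit point of MEM started at $\tilde\theta$.

Differentiating (1) at a fixed point gives the Jacobian $\mathcal B^{-1}\mathcal A$, where the forms are viewed as matrices. This is the missing information formula of Dempster, Laird and Rubin (1977). The unconstrained map takes its values among pairs of total mass one, so imposing that constraint does not change the nonzero eigenvalues. The spectral radius is thus the maximum of $\mathcal A/\mathcal B$. The expansions above and part (a) now give (c).

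**Step 4: arbitrary initial values.** By Step 3 and Lemma 4(i), it suffices to show that all stationary points lie in one local set with probability arbitrarily close to one. In this step, constants $C$ depend only on $p$.

Let $\theta$ be stationary and put $\tau=\int v\omega$. From (1) and $0\le\pi\le1$,
$$M_\theta\succeq\frac{\kappa}{1+\kappa}M_*+o_p(1),\qquad \tau\le\frac{1+p}{1+\kappa}+o_p(1). \tag{A.10}$$
In particular $\log(1/\tau)=O_p\{\log(1/\alpha)\}$. If $C_p$ is large, the hypothesis of (d) makes $\kappa$ large and hence $\tau$ small.

Adding the two equations in (1) gives $M(u)=I-M(v)+o_p(\sqrt\alpha)$. The coefficients of $\log(u/\phi)$ are therefore at most $C\tau+o_p(\sqrt\alpha)$ in absolute value.

Split the next integral at $\omega=R$, where $R=8\log(1/\tau)$. Use $\pi\le v/u$ inside and $\pi\le1$ outside. This gives
$$\int\phi\pi\omega\le \tau\exp\big[\{C\tau+o_p(\sqrt\alpha)\}R\big]+Ce^{-R/4}\le\tau\{1+C\tau\log(1/\tau)+o_p(1)\}.$$
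Combine this with the trace of (1), with (A.5) for $K=\Lambda$, and with (A.10). We obtain
$$\tau\le\frac{(1+\eta)\Lambda}{1+\kappa}\Big\{1+\frac{C\log(2+\kappa)}{1+\kappa}+o_p(1)\Big\}\tau+O_p(\alpha).$$
By hypothesis, $\Lambda/(1+\kappa)\le1-C_p\log(2+\kappa)/(1+\kappa)$. For $C_p>C$ and small $\eta$, the coefficient of $\tau$ on the right is therefore whp below a constant less than one.

Hence $\tau=O_p(\alpha)$. Together with (A.10) and the bound on the coefficients of $\log(u/\phi)$, this places all stationary points in a local set. Part (d) follows. ∎

### A.3 Proof of Theorem 2

Since $\Lambda>1+\kappa$, there is a Lebesgue point $x_0$ of $r$ with $r(x_0)>1+\kappa$.

**Part (a).** For small $\sigma$, the density $\phi'=\phi_{x_0,\sigma^2I}$ satisfies $\int r\phi'>1+\kappa$. Take $\phi_0=\phi$ and $\phi_1=\phi'$. By Fatou's lemma,
$$\liminf_{w\downarrow0}w^{-1}\int h\psi\ge\int r\phi' .$$
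So some fixed $w$ has $\int h\psi>(1+\kappa)D$. By (A.2) and the law of large numbers, $\alpha\ell$ at this fixed parameter converges in probability to a constant $c_0>0$. Hence $\alpha\ell(\hat\theta)\ge c_0+o_p(1)$.

At the stationary point $\hat\theta$, we have $\sum_i\pi(X_i)\le(N+m)\hat w$. The Cauchy–Schwarz inequality and (C1) give $\sum_i(\pi\omega)(X_i)\le Cm\sqrt{\hat w}$ whp. By (A.1) and (A.6),
$$\Psi/m\le C\sqrt{\hat w}\,(1+D)+o(\alpha)\log(2+H).$$
Insert this in (A.2). The last term is absorbed by $-\alpha H$ up to $o(1)$, and $\alpha\log a\le\alpha\log(1/\alpha)\to0$. Thus
$$\alpha\ell(\hat\theta)\le C\sqrt{\hat w}\,(1+D)-D/2+o_p(1).$$
If $C\sqrt{\hat w}\le\min(1,c_0)/2$, this contradicts the lower bound. Part (a) follows.

**Part (b).** Define Gaussian intensities by $g_0=\phi_*$ and
$$(1+\kappa)M(g_{t+1})=\kappa M_*+\int rg_tzz^\top. \tag{A.11}$$
For each fixed $t$, induction using (1) and Lemma 3 gives
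$$g_{\theta^{(t)}}\to_pg_t,\qquad \mathrm{KL}(\phi\|\phi_0^{(t)})=O_p(\alpha^2+m^{-1})=o_p(\alpha).$$
By (A.8), $\kappa\ell(\theta^{(t)})\to_pQ(g_t)$.

It suffices to prove that $Q(g_t)\to\infty$. Indeed, by monotonicity of MEM, every limit point then has $\ell$ above any given constant whp. Lemma 4 turns this into the stated conclusion.

Write
$$a_t=\int g_t,\qquad G_t=\int(r-1-\kappa)g_t,\qquad J_t=Q(g_t)-\kappa\log a_t .$$
Then $J_t=G_t-\kappa\,\mathrm{KL}(\phi_*\|g_t/a_t)\le G_t$.

*We claim that $J_t\ge\kappa$ implies $J_{t+1}\ge J_t$.* Put $y=a_{t+1}/a_t-1$. The upper left entry of (A.11) gives
$$(1+\kappa)a_ty=\kappa+G_t\ge2\kappa. \tag{A.12}$$
Use $g_{t+1}\ge g_t\{1+\log(g_{t+1}/g_t)\}$ in the term $\int rg_{t+1}$ of $Q(g_{t+1})$. Then apply (A.11) to the quadratic $\log(g_{t+1}/g_t)$. This gives
$$
\begin{aligned}
Q(g_{t+1})-Q(g_t)&\ge(1+\kappa)\Big\{\int g_{t+1}\log\frac{g_{t+1}}{g_t}-a_{t+1}+a_t\Big\}\\
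&\ge(1+\kappa)a_t\{(1+y)\log(1+y)-y\}\\
&\ge\tfrac12(1+\kappa)a_t\,y\log(1+y)\ \ge\ \kappa\log(1+y).
\end{aligned}
$$
The last line uses $\log(1+y)\ge2y/(2+y)$ and (A.12). The claim follows.

So once $J_t\ge\kappa$, this bound persists. Then (A.12) gives $a_t\to\infty$, and $Q(g_t)=J_t+\kappa\log a_t\to\infty$. Since $J_0=\int r\phi_*-1-\kappa$, this covers the case $\int r\phi_*\ge1+2\kappa$.

For the open set, take $\phi_*=\phi_{x_0,\sigma^2I}$ and substitute $x=x_0+\sigma x'$. In the new variable, (A.11) has $\phi$ in place of $\phi_*$ and $r(x_0+\sigma x')$ in place of $r$. The latter is bounded and converges to $r(x_0)$ in $L^1_{\rm loc}$ as $\sigma\to0$.

Each fixed iterate therefore converges to $b_t\phi$, where $b_0=1$ and
$$b_{t+1}=\frac{\kappa+r(x_0)b_t}{1+\kappa}.$$
Correspondingly, $J_t$ converges to $\{r(x_0)-1-\kappa\}b_t$. Since $b_t\to\infty$, we have $J_t>\kappa$ for some $t$ and some small $\sigma$. This strict inequality is an open condition on $(\mu_*,\Sigma_*)$. ∎

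### A.4 Proof of Theorem 3

**Part (a).** We first show that
$$\mathcal E(K)\le K^{-\lambda/(1-\lambda)+o(1)}\qquad\text{as }K\to\infty .$$
For $\lambda=0$ this follows from $\mathcal E(K)\le1+p$. For $\lambda>0$, boundedness of $h$ and (C3) show that $h(x)>K\phi(x)$ forces $|x|^2\ge\{2-o(1)\}\log K/(1-\lambda)$. Integrating the upper bound in (C3) over this region gives the claim.

Fix $\varepsilon>0$ and take $K=\varepsilon/\nu$. Since $\nu\le\alpha^\beta$ with $\beta>1-\lambda$,
$$\nu\,\mathcal E(K)\le\nu^{1/(1-\lambda)-o(1)}=o(\alpha).$$
Inequality (A.4) with $\eta=1$ now gives $0\le\Psi/(m\alpha)\le2\varepsilon D/\alpha+o_p(1)W$. As $\varepsilon$ is arbitrary, (A.2) becomes
$$\ell=-D/\alpha+\log a-H+o_p(1)V .$$
The parameter with $w=\alpha$, $\phi_0=\phi$ and $\phi_1=\phi_*$ has $\ell=-1+o_p(1)$. Comparing $\hat\theta$ with it shows first that $V=O_p(1)$ at $\hat\theta$. Since $D/\alpha\ge a$, it then shows that $(a-1-\log a)+H=o_p(1)$. This is consistency.

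**Part (b).** Since $\beta+\lambda<1$, we can choose $0<\xi'<\xi<1$ with $\beta+\lambda\xi<\xi'$. Put $R^2=2\xi\log(1/\alpha)$ and consider the parameter
$$w=\alpha^{\xi'},\qquad \phi_0=\phi,\qquad \phi_1=\phi_{Re,I}.$$
On the unit ball around $Re$,
$$v/u\ge w\,e^{R^2/2-R}=\alpha^{\xi'-\xi+o(1)}\to\infty,$$
so $\psi\ge1$ there for small $\alpha$.

By (C3), the number of unlabeled points in this ball is binomial with mean at least $m\alpha^{\beta+\lambda\xi+o(1)}$. This mean is of larger order than $mw$, and $mw\ge m\alpha\to\infty$. Hence $\Psi/(mw)\to_p\infty$.

On the other hand, $D\sim w$ and $H+|\log a|=O\{\log(1/\alpha)\}=o(w/\alpha)$. By (A.2), $\ell\to_p\infty$ at this parameter, and therefore also at $\hat\theta$. Lemma 4(ii) gives $\operatorname{tr}M_{\hat\theta}\to_p\infty$. ∎
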